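# Minimax quantiles, two-point bounds and the price of high confidence over convex classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much accuracy is lost when a procedure must succeed with probability $1-\delta$ instead of $3/4$. The class is convex, the loss is any separable seminorm, and procedures may be randomized. First, in Gaussian white noise, we show that the minimax accuracy at level $1-\delta$ is, up to universal constants, the accuracy at level $3/4$ plus a two-point modulus of continuity. When the modulus dominates, it is the exact first-order diameter of the best confidence set. In that regime, for uniformly convex norms, the minimax accuracy is also equivalent to the error of optimal recovery. Second, we prove the first two statements for i.i.d. observations, provided one density of the class dominates the others up to a factor $K$. The accuracy at level $3/4$ then carries a factor $\ln(3K)$ in the upper bounds. In the first-order bound, this factor has the optimal order.

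**Key Words:** Minimax quantile, modulus of continuity, optimal recovery, reverse hypercontractivity, Lepski method, Besov spaces.

## 1 Motivation

Suppose that we observe
$$dY_t=(Af)(t)\,dt+n^{-1/2}dW_t,\qquad t\in[0,1],\tag{1.1}$$
where $W$ is a standard Brownian motion, $A$ is known and $f$ lies in a class $F$. The note *Wavelet procedures, Lepski method and minimax optimality over Besov spaces* treats the case where $A$ is the identity, $F$ is a Besov ball and the loss is the $\mathbb L^2$ norm. It contrasts hard thresholding, which loses a logarithm, with rules in the spirit of Lepskii (1990) and Juditsky (1997). Both kinds of rule need an event of polynomially small probability. Hard thresholding pays for it with a larger threshold, whereas Lemma 5.1 of the note gets it at no cost from a $\chi^2$ bound.

This raises a question that does not involve wavelets. Let $Q_n(\delta)$ be the best accuracy that can be guaranteed over $F$ with probability $1-\delta$, and let $r_n=Q_n(1/4)$. How large is $Q_n(\delta)$? The median device of Nemirovski and Yudin (1983) always applies, but it divides $n$ by $\ln(1/\delta)$. From below, testing between two points gives a modulus of continuity $\Omega(\ln(1/\delta)/n)$, defined in Section 2.

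The answer is known in several situations. For a real linear functional on a convex class, the modulus alone gives the order of $Q_n(\delta)$. See Donoho and Liu (1991), Donoho (1994), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). For an unconstrained Gaussian mean, the concentration inequality is optimal (Depersin and Lecué (2022)). When the loss is the metric of the experiment, estimators built from tests have deviation bounds governed by metric dimension (Birgé (2006)). Large deviation asymptotics were studied by Korostelev (1996) and Puhalskii and Spokoiny (1998). More recently, Ma, Verchand and Samworth (2024) determined minimax quantiles in a series of examples; see also Esposito (2026). They observe that the quantile is often the minimax risk plus a two-point term, and they match their lower bounds case by case. We know of no published result that explains this pattern for general classes and losses.

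We do so for convex classes, in two parts.

The first part concerns (1.1). For every convex class and every separable seminorm,
$$Q_n(\delta)\asymp r_n+\Omega\big(\ln(1/\delta)/n\big),\qquad 0<\delta\le1/4,\tag{1.2}$$
with universal constants. When the second term dominates, we find the exact constant for confidence sets and, under a uniformly convex norm, for estimators. The value of $r_n$ is never computed.

The second part concerns i.i.d. observations. Here (1.2) is false with universal constants. If one density of the class dominates the others up to a factor $K$, the results on order and on confidence sets remain true, with $r_n$ multiplied by $\ln(3K)$ in the upper bounds.

Our procedures draw many candidates from noisy copies of a part of the data, and test them on the other part. Drawing and then validating is classical in learning theory (Haussler et al. (1991)). Testing between the convex sets cut out of $F$ by balls around pilot estimates is due to Juditsky and Nemirovski (2021), whose pilots must already have the required confidence. The new step is to obtain a good candidate with probability $1-\delta$ without dividing the sample by $\ln(1/\delta)$. In white noise it rests on the reverse hypercontractivity of Borell (1982). For samples, it rests on a variant (Lemma 5.2) of the inequalities of Mossel, Oleszkiewicz and Sen (2013) and Liu, van Handel and Verdú (2020), with only logarithmic dependence on $K$. We make no claim of computational efficiency.

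Section 2 fixes the notation. Section 3 treats white noise. Section 4 treats samples, then gives a Lepski procedure valid at all levels and returns to Besov balls. The proofs are in Section 5.

## 2 Methodology

### 2.1 Models and measures of accuracy

Let $V$ be a real vector space, separable for a seminorm $\|\cdot\|$, and let $F\subset V$ be nonempty and convex. We consider two models.

- **(W)** We observe (1.1), where $A:F\to\mathbb L^2([0,1])$ is affine.
- **(S)** We observe $X_1,\dots,X_n$ i.i.d. with density $p_f$ with respect to a $\sigma$-finite measure $\mu$, where $f\mapsto p_f$ is affine.

Neither map has to be injective. Procedures may use auxiliary randomness.

**Definition 2.1.** Let $0<\delta\le1/4$. The *minimax quantile* $Q_n(\delta)$ is the infimum of the numbers $d$ for which some estimator satisfies $\mathbb P_f(\|\hat f-f\|>d)\le\delta$ for all $f\in F$. The *minimax diameter* $D_n(\delta)$ is the infimum of the numbers $d$ for which some random set $S$ of diameter at most $d$ satisfies $\mathbb P_f(f\notin S)\le\delta$ for all $f\in F$.

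Clearly $D_n(\delta)\le2Q_n(\delta)$. Throughout, we put
$$r_n=Q_n(1/4),\qquad x=\ln(1/\delta),$$
and we assume $r_n<\infty$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

### 2.2 Two moduli

The Chernoff information between $f$ and $g$ is
$$I(f,g)=\tfrac18\|Af-Ag\|_2^2\ \text{ in (W)},\qquad I(f,g)=\sup_{0<\alpha<1}\Big(-\ln\int p_f^\alpha p_g^{1-\alpha}d\mu\Big)\ \text{ in (S)}.$$
The *two-point modulus* is
$$\Omega(u)=\sup\{\|f-g\|:\ f,g\in F,\ I(f,g)\le u\}.$$
By concavity in $\alpha$, the choice $\alpha=1/2$ gives at least half of $I(f,g)$. So $\Omega$ is a version of the Hellinger modulus of Donoho and Liu (1991).

For $E\subset V$, let $\operatorname{rad}E=\inf_{v\in V}\sup_{f\in E}\|f-v\|$, with $\operatorname{rad}\emptyset=0$. In (W) we also set
$$\Gamma(u)=\sup_{h\in\mathbb L^2}\ \operatorname{rad}\{f\in F:\ \|Af-h\|_2\le\sqrt{2u}\}.$$
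This is the error of *optimal recovery* of $f$ from $Af$ under a deterministic perturbation of norm at most $\sqrt{2u}$. We have $\Omega/2\le\Gamma\le\Omega$.

Finally, we fix $f_0\in F$ and write $f^\lambda=f_0+\lambda(f-f_0)$ for $0\le\lambda\le1$. By convexity, $f^\lambda\in F$ whenever $f\in F$.

## 3 Some optimal procedures in white noise

### 3.1 The procedure

Fix $\eta\in(0,1/2]$, $\rho>r_n$, a countable dense set $V_0\subset V$, and an estimator $T$ such that $\mathbb P_f(\|T-f\|\le\rho)\ge3/4$ on $F$. In (W), put $L=1$, $\lambda=\eta/2$ and $\rho'=3\rho/\eta$. For integers $m\ge1$, let
$$y=x+\ln3,\qquad\theta=4^{-L}e^{-\eta y},\qquad M=\lceil y/\theta\rceil,\qquad u_m=\frac{y+m\ln(2M)}{(1-\eta)n}.\tag{3.1}$$

*Step 1: splitting.* With an independent Brownian motion $W'$, set
$$Y^{(1)}=Y+\sqrt{\tfrac{1-\eta}{\eta n}}\,W',\qquad Y^{(2)}=Y-\sqrt{\tfrac{\eta}{(1-\eta)n}}\,W'.$$
These two parts are independent. They follow (1.1) with $n$ replaced by $\eta n$ and by $(1-\eta)n$.

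*Step 2: candidates.* With a fresh Brownian motion $W''$, set
$$dZ_t=\lambda\,dY^{(1)}_t+(1-\lambda)(Af_0)(t)\,dt+\sqrt{(1-\eta/4)/n}\;dW''_t.$$
Then $Z$ follows (1.1) with parameter $f^\lambda$. A *candidate* is the first point of $V_0$ within $\rho$ of $f_0+(T(Z)-f_0)/\lambda$. It lies within $\rho'$ of $f$ with probability at least $1/2$. We draw $M$ candidates, independently given the first part.

*Step 3: elimination.* The *cell* of a candidate $v$ is the convex set $G(v)=\{g\in F:\|g-v\|\le\rho'\}$. Candidates with empty cells are discarded. Whenever $\|v-w\|>\Omega(u_1)+2\rho'$, we test $G(v)$ against $G(w)$ on the second part, as in Lemma 5.3, and eliminate the loser.

The set $S$ is the union of the closed balls of radius $\rho'$ around the survivors. The estimator $\hat f$ is the first survivor, or $f_0$ if there is none.

### 3.2 Upper and lower bounds

**Theorem 3.1.** *In model (W), for every convex class $F$ and all $0<\delta\le1/4$,*
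$$\Omega(x/n)-Cr_n\ \le\ D_n(\delta)\ \le\ \Omega(x/n)+C\sqrt{r_n\,\Omega(x/n)}+Cr_n .$$
*The upper bound also holds for $Q_n(\delta)$.*

Thus $D_n(\delta)\sim\Omega(x/n)$ along any sequence of problems with $r_n=o(\Omega(x/n))$. The class, the operator and the seminorm may all vary with $n$. For point estimation, the exact constant is given by $\Gamma$.

**Theorem 3.2.** *In model (W), for all $0<\delta\le1/4$ and $0<\eta<1$,*
$$Q_n(\delta)\ge(1-\eta)\Gamma(x/n)-Cr_n/\eta .$$
*If $V$ is a uniformly convex Banach space, then also*
$$Q_n(\delta)\le(1+\eta)\Gamma(x/n)+C'r_n,$$
*where $C'$ depends only on $\eta$ and on the modulus of convexity of $V$.*

This covers the $\mathbb L^p$ losses with $1<p<\infty$. Once $r_n$ is negligible, white noise is as harmful as a deterministic perturbation of norm $\sqrt{2\ln(1/\delta)/n}$. Donoho (1994) established such a correspondence for linear functionals.

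**Remark 3.1.** Convexity cannot be dropped, as a classical testing example shows (Ingster (1993)). Let $F$ consist of $(0,0)$ and the points $(\beta,1)$ with $\beta\in\{-a,a\}^d$ and $na^2=8/\sqrt d$. Let $A$ embed the first component isometrically, and let $\|(\beta,t)\|=|t|$. For large $d$, the $\chi^2$ test gives $r_n=0$, and $\Omega(33/n)=0$. But the likelihood ratio of the uniform mixture over $\beta$ has second moment $\cosh(na^2)^d\le e^{32}$. The Cauchy–Schwarz inequality then gives $D_n(e^{-33})=1$.

## 4 Procedures based on independent observations

### 4.1 The procedure and its accuracy

In (S), we add noise by replacing observations with draws from one density of the class. This density has to reach every region that the others can reach.

**Assumption H.** There are $f_0\in F$ and $K\ge1$ such that $p_f\le Kp_{f_0}$ almost everywhere, for every $f\in F$.

We use this $f_0$, and we keep (3.1) and Step 3 with
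$$L=\ln(3K),\qquad\lambda=\frac{\eta}{16L},\qquad\rho'=\frac{65L\rho}{\eta^2}.$$
The first part consists of the first $n_1=\lfloor\eta n\rfloor$ observations. The second part consists of the others. A candidate is drawn as follows.

1. Independently for $i\le n_1$, let $Z_i=X_i$ with probability $\lambda$. Otherwise draw $Z_i$ from $p_{f_0}$.
2. Mark each of $n$ positions independently with probability $\eta/4$. Fill the marked positions with $Z_1,Z_2,\dots$ in order, and the others with draws from $p_{f_0}$. If there are more than $n_1$ marks, return a fixed point of $V_0$.
3. Otherwise apply $T$ to this sample, and return the first point of $V_0$ within $\rho$ of $f_0+4(T-f_0)/(\eta\lambda)$.

By Markov's inequality, there are more than $n_1$ marks with probability at most $1/4$. Outside this event, the artificial sample coincides with an i.i.d. sample with parameter $f^{\eta\lambda/4}$. So again a candidate lies within $\rho'$ of $f$ with probability at least $1/2$.

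**Theorem 4.1.** *In model (S), under Assumption H, for all $0<\delta\le1/4$ and $0<\eta<1$,*
$$(1-\eta)\Omega(x/n)-\frac{Cr_n}{\eta^3}\ \le\ D_n(\delta)\ \le\ (1+\eta)\Omega(x/n)+\frac{C\ln(3K)\,r_n}{\eta^2}.\tag{4.1}$$
*The upper bound also holds for $Q_n(\delta)$. The lower bound does not need Assumption H.*

**Remark 4.1.** Let $V=C([0,1])$ with the uniform norm. The pointwise midrange of the survivors has error at most $\Omega(u_1)/2+2\rho'$ when $f\in S$. Hence $2Q_n(\delta)$ satisfies the same two-sided bounds as $D_n(\delta)$, in both models.

### 4.2 On the assumption H

Here are some situations in which it holds.

1. $F$ is a convex class of densities on $[0,1]^d$, bounded by $K$ and containing the uniform density.
2. The observations of a model satisfying H pass through a known Markov kernel, as in deconvolution. The same $K$ works.
3. The sample space has $d$ points. For each point, choose a density of the class that gives it at least half of the supremal mass. Their average works with $K=2d$.
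4. $p_f$ is a mixture of the laws $\mathcal N(t,1)$, with an arbitrary mixing distribution $f$ on $[-a,a]$. The equal mixture at $\pm a$ works with $K=2e^{a^2/2}$. The Wasserstein distance $W_1$ is an admissible loss.

The next theorem shows that the dependence on $K$ is real.

**Theorem 4.2.** *Let $K\ge3$ be prime and let $K^{-1/2}\le\varepsilon\le1$. For every sufficiently large $x$, and then every sufficiently large even $n$, there is a model (S) on a finite sample space which satisfies Assumption H with constant $K$, and in which*
$$r_n\le33\varepsilon,\qquad\Omega(x/n)\le\frac6{\sqrt{\varepsilon\ln K}},\qquad D_n(e^{-x})\ge1.$$

Let $K$ be large. The choice $\varepsilon=144/\ln K$ gives $D_n(\delta)\ge\frac32\Omega(x/n)+c\,r_n\ln K$. So, for fixed $\eta\le1/2$, the factor $\ln(3K)$ in (4.1) has the optimal order. The choice $\varepsilon=(\ln K)^{-1/3}$ gives $Q_n(\delta)\ge c(\ln K)^{1/3}(r_n+\Omega(x/n))$. So convexity alone does not yield (1.2) in model (S).

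### 4.3 A Lepski procedure for all levels

The procedures above depend on $\delta$. The Lepski method removes this dependence; Devroye et al. (2016) use a similar device for the mean. Suppose $r_n>0$. For $j\ge1$, let $\hat f_j$ have error at most
$$d_j=C\big(Lr_n+\Omega((j+1)/n)\big)$$
with probability at least $1-e^{-j-1}$, as Theorems 3.1 and 4.1 allow. Put
$$\hat\jmath=\min\{j\ge1:\ \|\hat f_j-\hat f_l\|\le2d_l\text{ for all }l\ge j\},\qquad\hat f^*=\hat f_{\hat\jmath},$$
with $\hat\jmath=1$ if the set is empty.

**Theorem 4.3.** *Consider model (W) with $L=1$, or model (S) under Assumption H with $L=\ln(3K)$. Suppose $r_n>0$. Then*
$$c\big(r_n+\Omega(x/n)\big)\le Q_n(\delta)\le C\big(Lr_n+\Omega(x/n)\big),\qquad0<\delta\le1/4.\tag{4.2}$$
*The single procedure $\hat f^*$ satisfies*
$$\sup_{f\in F}\mathbb P_f\Big(\|\hat f^*-f\|>C\big(Lr_n+\Omega(t/n)\big)\Big)\le e^{-t}\qquad\text{for all }t\ge1.\tag{4.3}$$
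*Moreover, for every $q\ge1$,*
$$c\big(r_n+\Omega(q/n)\big)\le\inf_{\hat f}\sup_{f\in F}\big(\mathbb E_f\|\hat f-f\|^q\big)^{1/q}\le C\big(Lr_n+\Omega(q/n)\big),$$
*and $\hat f^*$ satisfies the upper bound.*

Since $\Omega(1/n)\le16r_n$ (Lemma 5.1), $r_n$ is the usual minimax risk up to a factor of order $L$.

We now return to Besov balls. Use the wavelet basis of Cohen et al. (1993), and let $\beta_j$ be the vector of coefficients at level $j$, the scaling coefficients being included in the first level. Put $\sigma=s+1/2-1/\pi$. The ball $B^s_{\pi,\nu}(R)$ consists of the functions for which $(2^{j\sigma}\|\beta_j\|_{\ell^\pi})_j$ has $\ell^\nu$ norm at most $R$.

**Proposition 4.1.** *Let $2\le p<\infty$, $1\le\pi,\nu\le\infty$ and $s>1/\pi$, and use the $\mathbb L^p$ loss. In (W), let $F=B^s_{\pi,\nu}(R)$ and $Af=f$. In (S), let $F$ be the set of densities in this ball and $p_f=f$, with $R$ larger than the Besov norm of the constant $1$. In both cases, uniformly for $\ln4\le x\le n$,*
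$$Q_n(\delta)\asymp r_n+(x/n)^\kappa,\qquad\kappa=\frac{s-1/\pi+1/p}{2s+1-2/\pi},$$
*with constants depending on $s,\pi,\nu,p,R$ and the basis.*

When $\pi(2s+1)>p$, the minimax rate is $n^{-s/(2s+1)}$ (Delyon and Juditsky (1996), Donoho et al. (1996)), and $\kappa>s/(2s+1)$. The rate is then unchanged until $\ln(1/\delta)$ reaches a positive power of $n$. The median device only gives $(x/n)^{s/(2s+1)}$.

**Conclusion.** Over a convex class, in white noise or under Assumption H with bounded $K$, the price of high confidence is that of a test between two points.

## 5 Appendix: proofs

We begin with some properties of the moduli.

**Lemma 5.1.** *For $t\ge1$ we have $\Omega(tu)\le t\,\Omega(u)$. In (W), $\Omega(tu)\le\sqrt t\,\Omega(u)$ and $\Gamma(tu)\le\sqrt t\,\Gamma(u)$. Both moduli are subadditive on $(0,\infty)$, and $\Omega(1/n)\le16r_n$.*

**Proof.** In (S), the integral $\int p_f^\alpha p_g^{1-\alpha}d\mu$ is concave in $(f,g)$. Its value at $(f^\lambda,g^\lambda)$ is therefore at least $1-\lambda+\lambda e^{-I(f,g)}\ge e^{-\lambda I(f,g)}$. So
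$$I(f^\lambda,g^\lambda)\le\lambda I(f,g),\tag{5.1}$$
whatever the centre $f_0\in F$. In (W), the map $f\mapsto f^\lambda$ multiplies distances by $\lambda$, both in $V$ and between drifts. This proves the scaling inequalities. They show that $\Omega(u)/u$ and $\Gamma(u)/u$ are nonincreasing, which gives subadditivity.

If $I(f,g)\le1/(8n)$, the Hellinger affinity of $\mathbb P_f$ and $\mathbb P_g$ is at least $e^{-1/8}$. Their total variation distance is then at most $(1-e^{-1/4})^{1/2}<1/2$. No test has both errors at most $1/4$, so $\|f-g\|\le2r_n$. Hence $\Omega(1/n)\le8\,\Omega(1/(8n))\le16r_n$. ∎

**Proof of Theorems 3.1 and 4.1.** For a random variable $\xi\ge0$, write $\|\xi\|_{(t)}=(\mathbb E\xi^t)^{1/t}$. We use the following inequality of Borell (1982). Let $\xi,\xi'$ be standard Gaussian sequences made of independent pairs with correlation $\gamma$. If $t_1,t_2\in(0,1)$ and $\gamma^2\le(1-t_1)(1-t_2)$, then
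$$\mathbb E[b(\xi)a(\xi')]\ge\|b(\xi)\|_{(t_1)}\|a(\xi')\|_{(t_2)}\tag{5.2}$$
for all bounded measurable $a,b\ge0$. The case of infinite sequences follows from the finite case by martingale convergence.

We also need two lemmas, which are proved afterwards.

**Lemma 5.2.** *Let $P_0$ be a probability measure, and let $X_1,\dots,X_N$ be i.i.d. with density $p\le K$ with respect to $P_0$. Let $L=\ln(3K)$ and $0<\lambda<1/(8L)$. Independently for each $i$, let $Z_i=X_i$ with probability $\lambda$, and otherwise draw $Z_i$ from $P_0$. Then, for all bounded measurable $a,b\ge0$,*
$$\mathbb E[b(X)a(Z)]\ge\|b(X)\|_{(1-8L\lambda)}\,\|a(Z)\|_{(1/(2L))}.$$

**Lemma 5.3.** *Let $u>0$, let $G_1,\dots,G_m$ be nonempty convex subsets of $F$, and consider the experiment with $N$ in place of $n$. Suppose that one of the following holds.*

*(i) $m=2$ and $I>u$ on $G_1\times G_2$, in either model.*

*(ii) The model is (W), and no point of $\mathbb L^2$ is at distance less than $\sqrt{2u}$ from all the sets $A(G_i)$.*

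*Then there is a test which always rejects at least one index, and which rejects $i$ with probability at most $2e^{-Nu}$ whenever $f\in G_i$.*

*The upper bounds.* Fix $f\in F$, and call a candidate *good* if it lies within $\rho'$ of $f$. In either model, let $X$ denote the first part of the data and $Z$ its noisy copy. We claim that
$$\mathbb E[b(X)a(Z)]\ge\|b(X)\|_{(1/(1+\eta))}\|a(Z)\|_{(1/(2L))}.\tag{5.3}$$
In (W), the standardized noises of $X$ and $Z$ have squared correlation $\eta/4\le\eta/(2(1+\eta))$, so (5.2) applies. In (S), use Lemma 5.2 and $1-8L\lambda=1-\eta/2\ge1/(1+\eta)$.

Let $a(z)\in[0,1]$ be the probability that the candidate built from $z$ is good. Since $\mathbb Ea(Z)\ge1/2$, we have $\|a(Z)\|_{(1/(2L))}\ge4^{-L}$. Let $B$ be the event $\{\mathbb E[a(Z)\mid X]<\theta\}$. Taking $b(X)=\mathbf 1_B$ in (5.3) gives
$$\theta\,\mathbb P(B)\ge4^{-L}\,\mathbb P(B)^{1+\eta},$$
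so $\mathbb P(B)\le e^{-y}$. Outside $B$, the conditional probability that all $M$ candidates are bad is at most $(1-\theta)^M\le e^{-y}$. So there is a good candidate with probability at least $1-2e^{-y}$.

Condition on the candidates, which are independent of the second part, and fix a good one, $v$. Then $f\in G(v)$. If $\|v-w\|>\Omega(u_1)+2\rho'$, all points of $G(v)$ are more than $\Omega(u_1)$ away from all points of $G(w)$. Hence $I>u_1$ on $G(v)\times G(w)$. By Lemma 5.3, $v$ is eliminated with probability at most $2Me^{-(1-\eta)nu_1}=e^{-y}$. It follows that
$$\mathbb P_f(f\notin S)\le3e^{-y}=\delta .$$

Two survivors are never more than $\Omega(u_1)+2\rho'$ apart. So $S$ has diameter at most $\Omega(u_1)+4\rho'$. This number also bounds $\|\hat f-f\|$ when $f\in S$.

Since $M\le2y/\theta$ and $\ln(4y)\le\eta y+4/\eta$, we have $\ln(2M)\le2\eta y+4/\eta+2L$. Together with $1/(1-\eta)\le1+2\eta$, this gives
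$$u_m\le(1+6m\eta)\frac xn+\frac{Cm(L+1/\eta)}n.\tag{5.4}$$
By Lemma 5.1,
$$\Omega(u_1)\le(1+6\eta)\Omega(x/n)+C(L+1/\eta)r_n.$$
Let $\rho\downarrow r_n$. In (W) we obtain the bound $(1+6\eta)\Omega(x/n)+Cr_n/\eta$, and we optimize over $\eta\le1/2$. In (S) we obtain $(1+6\eta)\Omega(x/n)+CLr_n/\eta^2$, and we replace $\eta$ by $\eta/6$.

*The lower bound in (W).* In either model, a confidence set of diameter less than $\|f-g\|$ yields a test between $f$ and $g$ with both errors at most $\delta$.

Let $\Phi$ be the standard normal distribution function. For $z\ge0$,
$$\Phi(-z)\ge(2\pi)^{-1/2}e^{-(z+1)^2/2}>e^{-(z+2)^2/2}.$$
Suppose $x>2$ and $I(f,g)\le x/n$, and take $\lambda=1-\sqrt{2/x}$. Every test between $f^\lambda$ and $g^\lambda$ has an error of at least $\Phi(-(\sqrt{2x}-2))>\delta$. Hence
$$D_n(\delta)\ge(1-\sqrt{2/x})\,\Omega(x/n),$$
which is trivial for $x\le2$. By Lemma 5.1, $\sqrt{2/x}\;\Omega(x/n)\le16\sqrt2\,r_n$.

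*The lower bound in (S).* If $x<64\eta^{-3}$, Lemma 5.1 gives $\Omega(x/n)\le1024\,r_n/\eta^3$, and there is nothing to prove. Otherwise we use the tilting argument of Shannon, Gallager and Berlekamp (1967).

Let $I(f,g)\le x/n$. Contract $f$ and $g$ by the factor $1-\eta$ towards their midpoint, and let $p,q$ be the resulting densities. By (5.1), their Chernoff information $J$ is at most $(1-\eta)x/n$. They have the same support, on which $\ell=\ln(p/q)$ satisfies $|\ell|\le b:=\ln(2/\eta)$.

Choose $\alpha\in(0,1)$ attaining $J$, and let $w=e^Jp^\alpha q^{1-\alpha}$. This is a density, and
$$\mathbb E_w\ell=0,\qquad\mathbb E_we^{(1-\alpha)\ell}=\mathbb E_we^{-\alpha\ell}=e^J.$$
One of $\alpha,1-\alpha$ is at most $1/2$, so $e^J\le e^{b/2}$. The other is at least $1/2$. The function $e^z-1-z$ increases with $|z|$ on each half-line and is at least $z^2e^{-|z|}/2$. Hence $e^J-1\ge e^{-b/2}\,\mathbb E_w\ell^2/8$, and
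$$\mathbb E_w\ell^2\le8e^bJ\le\frac{16x}{\eta n}.$$
By Chebyshev's inequality, $|\sum_i\ell(X_i)|\le\sqrt{32x/\eta}$ with $w^{\otimes n}$-probability at least $1/2$. Consequently
$$\int\min(p^{\otimes n},q^{\otimes n})\ge\tfrac12\exp\big(-(1-\eta)x-\sqrt{32x/\eta}\big)>2e^{-x},$$
where the last step uses $x\ge64\eta^{-3}$. So no test has both errors at most $\delta$, and $D_n(\delta)\ge(1-\eta)\|f-g\|$. ∎

**Proof of Lemma 5.2.** The pairs $(X_i,Z_i)$ are independent, so the inequality for $N$ pairs follows by applying the case $N=1$ to one pair at a time. Let $N=1$, and put
$$t=\frac1{2L}\le\frac12,\qquad\gamma=\frac1{8L},\qquad s=\frac\gamma\lambda-1>0.$$
For $z\ge0$, define
$$\varphi(z)=\frac{z^t-1}t,\qquad\chi(z)=\frac{1-(1-\lambda+\lambda z)^{-s}}{s\lambda}.$$
Both functions vanish at $1$, and $\varphi(z)\le2(\sqrt z-1)\le z-1$. We claim that
$$\lambda p\,(\varphi(z)-\chi(z))\le(1-\lambda)(z-1-\varphi(z))\qquad\text{for }0\le p\le K,\ z\ge0.\tag{5.5}$$
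The right side is nonnegative, so (5.5) holds wherever $\varphi\le\chi$. There are three cases.

*Case $z\le1$.* Since $1-\lambda+\lambda z\ge z^\lambda$, we have $\chi'(z)\le z^{-\gamma}\le z^{t-1}=\varphi'(z)$ on $(0,1]$. Hence $\varphi\le\chi$ on $[0,1]$.

*Case $1<z\le9K^2$.* Here $\chi'(z)\ge e^{-\gamma(z-1)}$, so
$$\chi(z)\ge\frac{1-e^{-\gamma(z-1)}}\gamma\ge\frac{z-1}{1+\gamma(z-1)}.$$
It is therefore enough to show that $\varphi(z)/(z-1)+\gamma\varphi(z)\le1$. Put $v=\ln z\in(0,2L]$. The first term is at most $2/(\sqrt z+1)=1-\tanh(v/4)$. Since $tv\le1$, we have $\varphi(z)\le2v$, so the second term is at most $v/(4L)$. By concavity,
$$\tanh(v/4)\ge\frac v{2L}\tanh(L/2)=\frac v{2L}\cdot\frac{3K-1}{3K+1}\ge\frac v{4L}.$$
So $\varphi\le\chi$ in this case too.

*Case $z>9K^2$.* Now $(K+1)\varphi(z)\le2(K+1)(z-1)/(3K+1)\le z-1$. Since $\chi(z)\ge0$ and $\lambda\le1-\lambda$, (5.5) follows.

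We may assume $\int a\,dP_0=1$, since the case where this integral vanishes is trivial. Then $\mathbb E[a(Z)\mid X]=\bar a(X)$, where $\bar a=1-\lambda+\lambda a$. The variable $Z$ has density $1-\lambda+\lambda p$. Using $\ln z\le z-1$ and then (5.5),
$$\begin{aligned}\frac1s\ln\mathbb E\,\bar a(X)^{-s}+\frac1t\ln\mathbb E\,a(Z)^t&\le\int\big[-\lambda p\,\chi(a)+(1-\lambda+\lambda p)\varphi(a)\big]dP_0\\&\le(1-\lambda)\int(a-1)\,dP_0=0.\end{aligned}$$
Thus $\|\bar a(X)\|_{(-s)}\ge\|a(Z)\|_{(t)}$. The reverse Hölder inequality gives
$$\mathbb E[b(X)\bar a(X)]\ge\|b(X)\|_{(s/(s+1))}\|\bar a(X)\|_{(-s)},$$
and $s/(s+1)=1-8L\lambda$. ∎

**Proof of Lemma 5.3.** The arguments are standard; see Le Cam (1986) and Birgé (2006).

In (W), condition (i) implies (ii), so assume (ii). The product of the open $\sqrt{2u}$-neighbourhoods of the sets $A(G_i)$ is open and convex, and it misses the diagonal of $(\mathbb L^2)^m$. By separation, there are $h_1,\dots,h_m$, not all zero, with
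$$\sum_ih_i=0,\qquad\sum_it_i\le0,\qquad\text{where }t_i=\sup_{g\in G_i}\langle h_i,Ag\rangle+\sqrt{2u}\,\|h_i\|_2.$$
Since $\sum_i\int h_i\,dY=0$, some $i$ with $h_i\ne0$ satisfies $\int h_i\,dY\ge t_i$. Reject the first such index. If $f\in G_i$, then $i$ is rejected with probability at most $\Phi(-\sqrt{2Nu})\le e^{-Nu}$.

In (S), put $\psi_\alpha(f,g)=\int_{p_fp_g>0}p_f^\alpha p_g^{1-\alpha}d\mu$ for $\alpha\in[0,1]$. This function is continuous and log-convex in $\alpha$, and concave in $(f,g)$. The minimax theorem of Fan (1953), in which only the minimizing variable needs a compact range, gives $\alpha_0$ with $\psi_{\alpha_0}\le e^{-u}$ on $G_1\times G_2$. For small $\gamma>0$, the point $\alpha=(1-\gamma)\alpha_0+\gamma/2$ lies in $(0,1)$, and $\psi_\alpha\le e^{-(1-\gamma)u}$ on $G_1\times G_2$.

Let $\bar p_i$ be any finite mixture of the densities $p_f^{\otimes N}$, $f\in G_i$. Under $\bar p_i$, the conditional density of each observation given the earlier ones is $p_f$ for some $f\in G_i$. Integrating one coordinate at a time, we get
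$$\int\min(\bar p_1,\bar p_2)\le\int\bar p_1^{\,\alpha}\bar p_2^{\,1-\alpha}\le e^{-N(1-\gamma)u}.$$
For dominated hypotheses, the infimum over tests of the sum of the two maximal errors equals the supremum of $\int\min(\bar p_1,\bar p_2)$ over finite mixtures (Kraft (1955)). Taking $\gamma$ small completes the proof. ∎

**Proof of Theorem 3.2.** *The lower bound.* If $\eta^2x<2$, then $\Gamma(x/n)\le16\sqrt x\,r_n\le Cr_n/\eta$. So assume $\eta^2x\ge2$.

Fix $h\in\mathbb L^2$ such that $E=\{f\in F:\|Af-h\|_2^2\le2x/n\}$ is nonempty. Let $\mathbb P^\lambda$ be the law of the white noise observation with drift $(1-\lambda)Af_0+\lambda h$. Let $\rho$ and $T$ be as in Section 3.1.

Take points of $E$ that are pairwise more than $4\rho/\eta$ apart. For these points, the events $\{\|T-f^{\eta/2}\|\le\rho\}$ are disjoint. By the Cauchy–Schwarz inequality, each has $\mathbb P^{\eta/2}$-probability at least $\frac9{16}e^{-\eta^2x/2}$. Hence $E$ has a $(4\rho/\eta)$-net $E_0\subset E$ with at most $2e^{\eta^2x/2}$ points.

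Let $\hat f$ have error at most $d$ with probability at least $1-\delta$ on $F$. For $f\in E$, Hölder's inequality with exponents $1/(1-\eta)$ and $1/\eta$ gives
$$\mathbb P^{1-\eta}\big(\|\hat f-f^{1-\eta}\|>d\big)\le e^{\eta(1-\eta)x}\delta^\eta=e^{-\eta^2x}.$$
Since $2e^{-\eta^2x/2}<1$, some value of $\hat f$ is within $d$ of $f^{1-\eta}$ for all $f\in E_0$. Therefore $(1-\eta)\operatorname{rad}E\le d+4\rho/\eta$, which proves the lower bound.

*The upper bound.* Fix $\zeta\in(0,1)$. By uniform convexity, there is $\beta\in(0,1)$ such that $\|a\|,\|b\|\le t$ and $\|a-b\|\ge\zeta t$ imply $\|a+b\|/2\le(1-\beta)t$. Choose $m$ with $(1-\beta)^{m-2}\le1/2$.

We claim that if $R>0$ and all subsets of at most $m$ points of a finite set $U$ have radius at most $R$, then $\operatorname{rad}U\le(1+\zeta)R$. We follow the greedy argument of Bădoiu and Clarkson (2003). Suppose the claim fails, and start from a singleton $U_1\subset U$. Given $U_j$, let $R_j$ be its radius and $c_j$ a centre, which exists by reflexivity. Form $U_{j+1}$ by adding a point of $U$ at distance more than $(1+\zeta)R$ from $c_j$.

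For $j<m$ we have $R_{j+1}\le R$, so $\|c_{j+1}-c_j\|\ge\zeta R\ge\zeta R_{j+1}$. Both centres are within $R_{j+1}$ of every point of $U_j$. Their midpoint shows that $R_j\le(1-\beta)R_{j+1}$. Thus $R/2<R_2\le(1-\beta)^{m-2}R$, a contradiction.

Now run Steps 1 and 2 with the parameter $\eta'=\zeta/(6m)$, and discard the candidates with empty cells. Consider a set of at most $m$ candidates whose radius exceeds $\Gamma(u_m)+\rho'$. By the definition of $\Gamma$, their cells satisfy condition (ii) of Lemma 5.3 with $u=u_m$. Apply the test to each such set, on the second part, and eliminate every rejected candidate.

A given good candidate belongs to at most $M^m$ of these sets. It is eliminated with probability at most $2M^me^{-(1-\eta')nu_m}\le e^{-y}$. By the claim, the survivors have radius at most $(1+\zeta)(\Gamma(u_m)+\rho')$. With probability at least $1-\delta$, their centre is therefore within
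$$(1+\zeta)(\Gamma(u_m)+\rho')+\rho'\le(1+\zeta)^2\,\Gamma(x/n)+C'\rho$$
of $f$, by (5.4) and Lemma 5.1. Take $\zeta=\eta/3$ and let $\rho\downarrow r_n$. ∎

**Proof of Theorem 4.2.** Put $k=\lceil\varepsilon x\rceil$. Let $\mathcal K=\mathbb F_K^k$, where $\mathbb F_K$ is the field with $K$ elements, and call its elements *keys*. Take an even $n\ge\max(x,2k\ln K)$, and set
$$w=\frac x{4n}\le\frac14,\qquad\tau=\sqrt{\frac{k\ln K}{2n}}\le\frac12.$$
Let $F$ be the simplex of probability vectors on $\mathcal K$, with the norm $\|f\|=\max_\kappa|f_\kappa|$. To generate an observation, draw a hidden key $\kappa$ from $f$.

- With probability $w$, output a *hint* $(a,\langle a,\kappa\rangle)$, where $a$ is uniform on $\mathbb F_K^k$.
- Otherwise output a *message* $z\in\{-1,1\}^{\mathcal K}$, with density $1+\tau z_\kappa$ with respect to the uniform law.

*Assumption H.* Let $f_0$ be uniform. A hint with $a\ne0$ has probability at most $wK^{-k}$ under $f$, and exactly $wK^{-k-1}$ under $f_0$. The probability of a hint with $a=0$ does not depend on $f$. The message densities lie in $[1/2,3/2]$. So $p_f\le Kp_{f_0}$.

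*The modulus.* The coordinates $z_\kappa$ are orthonormal under the uniform law. Keeping only the messages,
$$I(f,g)\ge\frac12\int(\sqrt{p_f}-\sqrt{p_g})^2d\mu\ge\frac12\cdot\frac34\cdot\frac{\tau^2\sum_\kappa(f_\kappa-g_\kappa)^2}6\ge\frac{\tau^2\|f-g\|^2}{16}.$$
Hence $\Omega(x/n)^2\le32x/(k\ln K)\le32/(\varepsilon\ln K)$.

*The diameter.* A set $S$ of diameter less than $1$ contains at most one vertex $e_\kappa$ of $F$. When the data are $n$ uniform messages, some vertex therefore belongs to $S$ with probability at most $K^{-k}$. Under this vertex, and given that there is no hint, the likelihood ratio to uniform messages has second moment $(1+\tau^2)^n\le K^{k/2}$. The conditional probability of coverage is then at most $K^{-k/4}\le1/2$, for large $x$. So
$$\mathbb P_{e_\kappa}(e_\kappa\notin S)\ge\tfrac12(1-w)^n\ge\tfrac12e^{-x/2}>e^{-x}.$$

*The accuracy at level $3/4$.* Split the sample in two halves, and read each hint as a linear equation for a key. Let $\mathcal L$ be the set of keys that are the unique solution of some $k$ equations from the first half. *Retain* a key of $\mathcal L$ if it satisfies at least $2k$ equations from the second half. Define
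$$\tilde f_\kappa=\frac1{n(1-w)\tau}\sum_{\text{messages }z}z_\kappa .$$
Let $\hat f_\kappa=\tilde f_\kappa$ for retained keys, and $\hat f_\kappa=0$ for the others. We bound three probabilities, uniformly in $f$.

(a) There are at most $1/\varepsilon$ keys with $f_\kappa\ge32k/x$. In each half, such a key emits a binomial number of hints with mean at least $4k$. This number is below $2k$ with probability at most $e^{-k/2}$. Also, $2k$ uniform vectors fail to span $\mathbb F_K^k$ with probability at most $K^{-k}$. So all these keys are retained, except with probability $(2e^{-k/2}+K^{-k})/\varepsilon$.

(b) With probability at least $7/8$, the first half contains at most $x$ hints. Then $|\mathcal L|\le(ex/k)^k\le(e/\varepsilon)^k$. A key with $f_\kappa\le\varepsilon^2$ satisfies a binomial number of equations of the second half, with mean at most $(x/8)(\varepsilon^2+1/K)\le k\varepsilon/4$. This number reaches $2k$ with probability at most $(e\varepsilon/8)^{2k}$. The halves are independent, so some such key is retained with probability at most $1/8+(e^3\varepsilon/64)^k\le1/8+2^{-k}$.

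(c) There are at most $\varepsilon^{-2}$ keys with $f_\kappa>\varepsilon^2$. Each $\tilde f_\kappa$ is unbiased, with variance at most $1/(n(1-w)\tau^2)\le3/k$. So all these keys satisfy $|\tilde f_\kappa-f_\kappa|\le\varepsilon$, except with probability $3/(k\varepsilon^4)$.

For large $x$, the three probabilities add up to less than $1/4$. Outside these events, $\|\hat f-f\|\le\max(\varepsilon,32k/x)\le33\varepsilon$. ∎

**Proof of Theorem 4.3.** We have $Q_n(\delta)\ge r_n$ and $2Q_n(\delta)\ge D_n(\delta)\ge\Omega(x/n)/2-Cr_n$. This gives the lower bound in (4.2). The upper bound follows from Theorems 3.1 and 4.1.

Let $j=\lceil t\rceil$. With probability at least $1-\sum_{l\ge j}e^{-l-1}\ge1-e^{-t}$, we have $\|\hat f_l-f\|\le d_l$ for all $l\ge j$. On this event $\hat\jmath\le j$, and
$$\|\hat f^*-f\|\le\|\hat f_{\hat\jmath}-\hat f_j\|+d_j\le3d_j .$$
Since $j+1\le3t$, Lemma 5.1 gives (4.3).

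The upper bound on moments follows by integrating (4.3), using $\Omega(t/n)\le(1+t/q)\Omega(q/n)$ and $(\int_0^\infty t^qe^{-t}dt)^{1/q}\le q$. By Markov's inequality, every estimator satisfies
$$\sup_{f\in F}(\mathbb E_f\|\hat f-f\|^q)^{1/q}\ge Q_n(4^{-q})/4.$$
So the lower bound follows from (4.2). ∎

**Proof of Proposition 4.1.** Here the constants may depend on the parameters. Since $\sigma>1/2$, the ball is bounded in the uniform norm. In (S), Assumption H therefore holds with $f_0=1$. In both models $\|f-g\|_2^2\le CI(f,g)$. By (4.2), it suffices to show that $\Omega(u)\asymp u^\kappa$ for $0<u\le1$. The lower bound on $\Omega$ also gives $r_n>0$.

Put $\varepsilon=\sqrt u$. Let $I(f,g)\le u$, and let $\beta_j$ be the coefficients of $f-g$. Then $\|\beta_j\|_{\ell^2}\le C\varepsilon$ and $\|\beta_j\|_{\ell^\infty}\le C\min(\varepsilon,2^{-j\sigma})$. For $p>2$,
$$\|f-g\|_p\le C\sum_j2^{j(1/2-1/p)}\|\beta_j\|_{\ell^p}\le C\varepsilon^{2/p}\sum_j\big(2^{j/2}\min(\varepsilon,2^{-j\sigma})\big)^{1-2/p}\le C\varepsilon^{2\kappa}.$$
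For $p=2$ the bound is immediate.

Conversely, choose $j$ with $2^{j\sigma}\asymp1/\varepsilon$ and an interior wavelet $\psi_{j,k}$. Let $f=0$ in (W) and $f=1$ in (S), and put $g=f+c\varepsilon\psi_{j,k}$. For small $c$ we have $g\in F$, $\|g-f\|_\infty\le1/2$ and $I(f,g)\le u$. Finally, $\|g-f\|_p\asymp\varepsilon2^{j(1/2-1/p)}\asymp u^\kappa$. ∎

## References

*Wavelet procedures, Lepski method and minimax optimality over Besov spaces.* Manuscript.

Bădoiu, M. and Clarkson, K. L. (2003). Smaller core-sets for balls. *Proc. SODA.*

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* 1.

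Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* 3.

Depersin, J. and Lecué, G. (2022). Optimal robust mean and location estimation via convex programs with respect to any pseudo-norms. *Probab. Theory Related Fields* 183.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.* 24.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Esposito, A. R. (2026). Minimax quantile bounds via information measures. arXiv:2608.20857.

Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. USA* 39.

Haussler, D., Kearns, M., Littlestone, N. and Warmuth, M. K. (1991). Equivalence of models for polynomial learnability. *Inform. and Comput.* 95.

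Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. *Math. Methods Statist.* 2.

Juditsky, A. (1997). Wavelet estimators: adapting to unknown smoothness. *Math. Methods Statist.* 6.

Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* 37.

Juditsky, A. and Nemirovski, A. (2021). Aggregating estimates by convex optimization. arXiv:2107.07836.

Korostelev, A. (1996). A minimaxity criterion in nonparametric regression based on large-deviations probabilities. *Ann. Statist.* 24.

Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. *Univ. California Publ. Statist.* 2.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer.

Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

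Liu, J., van Handel, R. and Verdú, S. (2020). Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.* 2.

Ma, T., Verchand, K. A. and Samworth, R. J. (2024). High-probability minimax lower bounds. arXiv:2406.13447.

Mossel, E., Oleszkiewicz, K. and Sen, A. (2013). On reverse hypercontractivity. *Geom. Funct. Anal.* 23.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Puhalskii, A. and Spokoiny, V. (1998). On large-deviation efficiency in statistical inference. *Bernoulli* 4.

Shannon, C. E., Gallager, R. G. and Berlekamp, E. R. (1967). Lower bounds to error probability for coding on discrete memoryless channels, I. *Inform. and Control* 10.
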